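# A short proof of strong convergence to the minimum-norm common solution for a pseudocontractive mapping and a sum of monotone mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a closed convex set $C$ in a real Hilbert space, consider a Lipschitzian pseudocontractive self-mapping $T$, an inverse strongly monotone mapping $A$ and a maximal monotone operator $B$ with domain in $C$. Shahzad and Zegeye showed that, under suitable conditions on its parameters, an explicit scheme converges strongly to the minimum-norm point of $F(T)\cap(A+B)^{-1}(0)$ whenever this set is nonempty. We give a short, self-contained proof of their full theorem. It rests on one recursion, valid for all solutions at once, and one subsequence. It needs no preliminary bound on the iterates, no closedness or convexity of the solution set, no separate demiclosedness principle and no division into cases.

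**MSC:** 47H05; 47H09; 47J25

**Keywords:** minimum-norm point; monotone mappings; pseudocontractive mappings; Halpern iteration; strong convergence

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. We write $F(T)$ for the fixed point set of a mapping $T:C\to C$. Such a mapping is *pseudocontractive* when $I-T$ is monotone, that is,

$$\langle (x-Tx)-(y-Ty),\,x-y\rangle\ge 0,\quad x,y\in C. \tag{1.1}$$

For $\gamma>0$, a mapping $A:C\to H$ is *$\gamma$-inverse strongly monotone* when

$$\langle Ax-Ay,\,x-y\rangle\ge\gamma\|Ax-Ay\|^2,\quad x,y\in C. \tag{1.2}$$

By the Cauchy–Schwarz inequality, $A$ is then $1/\gamma$-Lipschitzian.

A monotone operator $B:H\to 2^H$ is *maximal monotone* when $I+\lambda B$ is onto for every $\lambda>0$. This is the definition used in [1], and it agrees with maximality of the graph by Minty's theorem [2]. If the domain $D(B)$ lies in $C$, then $T_\lambda:=(I+\lambda B)^{-1}(I-\lambda A)$ is a single-valued self-mapping of $C$, and

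$$z=T_\lambda x\iff \frac{x-z}{\lambda}-Ax\in Bz. \tag{1.3}$$

Halpern [3] obtained strong convergence for nonexpansive mappings by pulling each iterate toward a fixed anchor. Ishikawa [4] introduced a two-step iteration for Lipschitzian pseudocontractions on compact convex sets. Shahzad and Zegeye [1] combined both ideas with the mapping $T_\lambda$ in the scheme

$$\begin{cases} y_n=(1-\beta_n)x_n+\beta_nTx_n,\\ x_{n+1}=P_C\big[(1-\alpha_n)(\theta_nx_n+\delta_nTy_n+\gamma_nT_{\lambda_n}x_n)\big].\end{cases} \tag{1.4}$$

Their main result is the following.

**Theorem SZ** [1, Theorem 3.1] *Suppose that $T:C\to C$ is $L$-Lipschitzian and pseudocontractive, $A:C\to H$ is $\gamma$-inverse strongly monotone, $B$ is maximal monotone with $D(B)\subset C$, and $\mathcal F:=F(T)\cap(A+B)^{-1}(0)\neq\emptyset$. For positive constants $a,b,c,d,e$, take $\lambda_n\in(a,b)\subset(a,2\gamma)$, $\theta_n,\delta_n,\gamma_n\in(c,d)\subset(0,1)$ and $\alpha_n\in(0,e)\subset(0,1)$ such that*

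(i) $\theta_n+\delta_n+\gamma_n=1$;

(ii) $\alpha_n\to0$ *and* $\sum\alpha_n=\infty$;

(iii) $\delta_n+\gamma_n\le\beta_n\le\beta<\dfrac1{\sqrt{1+L^2}+1}$ *for $n\ge1$.*

*Then, for every $x_0\in C$, the iterates (1.4) converge strongly to the point of $\mathcal F$ of least norm.*

The proof in [1] follows the usual plan for Halpern-type schemes. A first recursion bounds the iterates. The point $P_{\mathcal F}(0)$ is then fixed, and a second recursion is derived for the distance to it. Two cases are treated with the lemmas of Xu [5] and Maingé [6], demiclosedness, and the variational characterization of $P_{\mathcal F}$.

Several tools shorten this plan. The case analysis can be placed inside a lemma on real sequences, as in Saejung and Yotkaew [7]; Barros *et al.* [8] use a related lemma in $\mathbb R^n$. It can also be placed inside a general convergence theorem, such as that of Aoyama, Kimura and Kohsaka [9], which Aoyama [10] applied to a scheme with two mappings.

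The tool closest to our argument avoids cases altogether. One divides the residual term by $\alpha_n$, absorbs it into the forcing term of Xu's recursion, and takes a subsequence on which that term tends to its upper limit. We borrow this device from the literature on split feasibility problems (see, for example, Yao, Postolache and Liou [11]; this attribution is from memory, and the device may be older). In their usual form, all these arguments still fix the projection in advance and bound the iterates first.

This suggests a question: *can one recursion produce the limit, prove convergence to it and show that its norm is minimal?*

We show that it can. An exact expansion of the anchoring step gives a number $\ell\geq0$, independent of $p$, such that

$$\ell+\limsup_{n\to\infty}\|x_n-p\|^2\le\|p\|^2\quad\text{for every }p\in\mathcal F.$$

One subsequence then yields a point $x^*\in\mathcal F$ with $\|x^*\|^2\le\ell$, and the theorem follows at once.

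## 2 Preliminaries

We take three basic facts about Hilbert spaces for granted. First, $\|P_Cx-p\|\le\|x-p\|$ for $x\in H$ and $p\in C$. Second, a bounded sequence in $C$ has a subsequence converging weakly to a point of $C$. Third, the norm is weakly lower semicontinuous.

The two inequalities below hold for points $p$ that need not be solutions. Each will be used twice: first with $x$ an iterate and $p$ a solution, and then with $x$ a weak limit and $p$ an approximate solution.

**Lemma 2.1** *Let $T:C\to C$ be $L$-Lipschitzian and pseudocontractive. If $x,p\in C$, $t\in[0,1]$ and $y=(1-t)x+tTx$, then*

$$2\langle x-Ty,x-p\rangle\ge t\|x-Ty\|^2+t(1-2t-L^2t^2)\|x-Tx\|^2+2\langle p-Tp,\,t(x-p)+y-p\rangle .$$

*Proof* Put $f=x-Tx$ and $g=y-Ty$, so that $x-y=tf$ and $x-Ty=tf+g$. By (1.1),

$$\begin{aligned}\langle x-Ty,x-p\rangle&=t\langle f,x-p\rangle+\langle g,y-p\rangle+t\langle g,f\rangle\\ &\ge\langle p-Tp,\,t(x-p)+y-p\rangle+t\langle g,f\rangle .\end{aligned}$$

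Expanding the square of $Tx-Ty=(x-Ty)-f$ gives

$$2\langle g,f\rangle=\|x-Ty\|^2+(1-2t)\|f\|^2-\|Tx-Ty\|^2 .$$

Since $\|Tx-Ty\|\le Lt\|f\|$, the claim follows. □

**Lemma 2.2** *Let $A:C\to H$ be $\gamma$-inverse strongly monotone and let $B$ be maximal monotone with $D(B)\subset C$. If $x\in C$, $0<\lambda\le2\gamma$, $z=T_\lambda x$, $p\in D(B)$ and $v\in(A+B)p$, then*

$$2\langle x-z,x-p\rangle\ge\|x-z\|^2+2\lambda\langle v,z-p\rangle .$$

*Proof* We have $v-Ap\in Bp$. By (1.3), the monotonicity of $B$ and (1.2),

$$\begin{aligned}\Big\langle\frac{x-z}\lambda-v,\,z-p\Big\rangle&\ge\langle Ax-Ap,z-p\rangle\\ &\ge\gamma\|Ax-Ap\|^2-\|Ax-Ap\|\,\|x-z\|\ge-\frac{\|x-z\|^2}{4\gamma}.\end{aligned}$$

Multiply by $2\lambda$, use $2\lambda\le4\gamma$, and add $2\|x-z\|^2$ to both sides. □

## 3 Main result

The following statement contains Theorem SZ, since the point $x_1$ generated there lies in $C$. The bounds $b,d,e$ are not needed.

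**Theorem 3.1** *Suppose that $T:C\to C$ is $L$-Lipschitzian and pseudocontractive, $A:C\to H$ is $\gamma$-inverse strongly monotone, $B$ is maximal monotone with $D(B)\subset C$, and $\mathcal F:=F(T)\cap(A+B)^{-1}(0)\neq\emptyset$. Let $a,c>0$, and let the parameters satisfy $\lambda_n\in[a,2\gamma]$, $\delta_n,\gamma_n\ge c$, $\alpha_n\in(0,1)$ and conditions* (i)–(iii) *of Theorem SZ. Then $\mathcal F$ has a unique point of least norm, and for every $x_1\in C$ the iterates (1.4) converge strongly to it.*

*Proof* **Step 1: the recursion.** By (iii), $\kappa:=1-2\beta-L^2\beta^2>0$. Put

$$z_n=T_{\lambda_n}x_n,\qquad u_n=\theta_nx_n+\delta_nTy_n+\gamma_nz_n\in C,$$

$$r_n=c^2\kappa\|x_n-Tx_n\|^2+c(1-\beta)\|x_n-z_n\|^2 .$$

We have $x_n-u_n=\delta_n(x_n-Ty_n)+\gamma_n(x_n-z_n)$ and $\delta_n+\gamma_n\le\beta_n$. Hence, by convexity of $\|\cdot\|^2$,

$$\|x_n-u_n\|^2\le\beta_n\delta_n\|x_n-Ty_n\|^2+\beta_n\gamma_n\|x_n-z_n\|^2. \tag{3.1}$$

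Let $p\in\mathcal F$. Lemma 2.1 with $t=\beta_n$ and Lemma 2.2 with $\lambda=\lambda_n$, $v=0$ give

$$2\langle x_n-u_n,x_n-p\rangle\ge\beta_n\delta_n\|x_n-Ty_n\|^2+\beta_n\delta_n\kappa\|x_n-Tx_n\|^2+\gamma_n\|x_n-z_n\|^2 .$$

Subtracting this from (3.1), we get $\|u_n-p\|^2-\|x_n-p\|^2\le-r_n$. Therefore

$$\begin{aligned}\|x_{n+1}-p\|^2&\le\|(1-\alpha_n)u_n-p\|^2\\ &=(1-\alpha_n)\|u_n-p\|^2+\alpha_n\|p\|^2-\alpha_n(1-\alpha_n)\|u_n\|^2\\ &\le(1-\alpha_n)\|x_n-p\|^2+\alpha_n\big(\|p\|^2-q_n\big),\end{aligned} \tag{3.2}$$

where

$$q_n:=(1-\alpha_n)\Big(\|u_n\|^2+\frac{r_n}{\alpha_n}\Big)$$

does not depend on $p$.

Let $\ell=\liminf q_n\in[0,\infty]$ and fix a real number $m<\ell$. By (3.2), the numbers $s_n=m+\|x_n-p\|^2-\|p\|^2$ satisfy $s_{n+1}\le(1-\alpha_n)s_n$ from some index $N$ on. Since $\sum\alpha_n=\infty$, we get $s_{n+1}\le s_N\prod_{k=N}^n(1-\alpha_k)\to0$. Letting $m\uparrow\ell$ yields

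$$\ell+\limsup_{n\to\infty}\|x_n-p\|^2\le\|p\|^2\quad\text{for every }p\in\mathcal F. \tag{3.3}$$

In particular $\ell<\infty$, because $\mathcal F\ne\emptyset$.

**Step 2: a point $x^*\in\mathcal F$ with $\|x^*\|^2\le\ell$.** In this step, $n$ runs through a subsequence on which $q_n\to\ell$. Since $\alpha_n\to0$, the definition of $q_n$ shows that $\limsup\|u_n\|^2\le\ell$ and $r_n\to0$. We may therefore choose the subsequence so that also

$$u_n\rightharpoonup x^*\in C,\qquad\|x^*\|^2\le\ell .$$

From $r_n\to0$ we get $x_n-Tx_n\to0$ and $x_n-z_n\to0$. As $\|x_n-Ty_n\|\le(1+L)\|x_n-Tx_n\|$, inequality (3.1) gives $x_n-u_n\to0$. Thus $x_n$ and $z_n$ are bounded and converge weakly to $x^*$.

Apply Lemma 2.1 with $x=x^*$, $t=\beta$ and $p=x_n$. The point $y$ is now fixed, so the left side tends to $0$ by weak convergence. The last term tends to $0$ because $x_n-Tx_n\to0$. Hence $\beta\kappa\|x^*-Tx^*\|^2\le0$, and $x^*\in F(T)$.

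Next, (1.3) shows that

$$v_n:=\frac{x_n-z_n}{\lambda_n}-Ax_n+Az_n\in(A+B)z_n,\qquad\|v_n\|\le\Big(\frac1a+\frac1\gamma\Big)\|x_n-z_n\|\to0 .$$

Apply Lemma 2.2 with $x=x^*$, $\lambda=\gamma$, $p=z_n$ and $v=v_n$. Again the left side and the last term tend to $0$, so $x^*=T_\gamma x^*$. By (1.3), $0\in(A+B)x^*$. Thus $x^*\in\mathcal F$.

**Step 3: conclusion.** Taking $p=x^*$ in (3.3) gives, for the whole sequence,

$$\limsup_{n\to\infty}\|x_n-x^*\|^2\le\|x^*\|^2-\ell\le0 .$$

So $x_n\to x^*$. Now (3.3) implies $\|x^*\|^2+\|x^*-p\|^2\le\|p\|^2$ for every $p\in\mathcal F$. Hence $x^*$ is the unique point of least norm in $\mathcal F$. □

The zero mapping is $\gamma$-inverse strongly monotone for every $\gamma>0$. The choice $A=0$ therefore recovers [1, Corollary 3.2].

**Corollary 3.2** *Let $T$, $B$ and $\alpha_n,\beta_n,\theta_n,\delta_n,\gamma_n$ be as in Theorem 3.1, with $F(T)\cap B^{-1}(0)\neq\emptyset$. Suppose that $0<\inf\lambda_n\le\sup\lambda_n<\infty$. Then the iterates (1.4), with $T_{\lambda_n}=(I+\lambda_nB)^{-1}$, converge strongly to the point of least norm in $F(T)\cap B^{-1}(0)$.*

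## 4 Applications

As in [1, Section 4], the theorem applies to the solution set of a variational inequality,

$$\mathrm{VI}(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\text{ for all }y\in C\}.$$

Let $B$ be the normal cone operator of $C$. That is, $Bx=\{w\in H:\langle w,y-x\rangle\le0\text{ for all }y\in C\}$ for $x\in C$, and $Bx=\emptyset$ otherwise. This operator is monotone and $(I+\lambda B)^{-1}=P_C$ for every $\lambda>0$, so it is maximal monotone. Moreover, $(A+B)^{-1}(0)=\mathrm{VI}(C,A)$. Theorem 3.1 thus gives the following form of [1, Theorem 4.1].

**Theorem 4.1** *Let $T$, $A$ and the parameters be as in Theorem 3.1, with $F(T)\cap\mathrm{VI}(C,A)\ne\emptyset$. Then the iterates (1.4), with $T_{\lambda_n}=P_C(I-\lambda_nA)$, converge strongly to the point of least norm in $F(T)\cap\mathrm{VI}(C,A)$.*

**Remark 4.2** The tools described in the Introduction package or remove the case analysis of [1]. Our proof also removes the following parts of the usual plan.

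- *The boundedness argument and the second recursion.* Only (3.2) is iterated. Boundedness is needed on one subsequence, where it is read off from $q_n$.
- *The construction of $P_{\mathcal F}(0)$.* Because $q_n$ is independent of $p$, the point $p$ can be chosen after the subsequence. Closedness and convexity of $\mathcal F$, and the variational characterization of $P_{\mathcal F}$, are never used.
- *The separate theory of weak limits.* The two inequalities that give (3.2) also give $x^*\in\mathcal F$. They replace the demiclosedness principle for $I-T$, the nonexpansiveness of $I-\lambda A$ and of the resolvent, and the limiting argument in the graph of $B$.

Beyond the definitions, the proof of Theorem 3.1 quotes only the three facts at the start of Section 2.

**Remark 4.3** Several ingredients are classical. For $p\in F(T)$, Lemma 2.1 is an inner-product form of Ishikawa's estimate [4]. For $v=0$, Lemma 2.2 is the known quasi-nonexpansiveness of $T_\lambda$. Passing to weak limits in a monotonicity inequality is the method of Minty [2] and Browder. The product estimate leading to (3.3) is the usual proof of Xu's lemma [5], and the quotient $r_n/\alpha_n$ is the borrowed device described in the Introduction. Comparing norms by weak lower semicontinuity is familiar from Tikhonov regularization and from Haugazeau-type methods [12]. Our contribution is the organization of the proof around (3.3), with one constant $\ell$ for all solutions, together with the double use of Lemmas 2.1 and 2.2. We are not aware of an earlier proof along these lines.
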